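\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{``Numbers Don't Lie.''\\ When Is That True?\\ A Classification of the Biases That Group Fairness Can Undo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Biases That Group Fairness Can Undo}
\institute{}
\maketitle

\begin{abstract}
Group fairness selects a model by its group-wise confusion matrices, computed on biased labels. For which biases can some choice of fairness and performance measures single out each decision that is optimal in the fair world? We answer this question for all populations whose fair log-odds have no ties and fill a convex open set, assuming nothing about the bias beyond measurability. With two labels, the bias must be strictly monotonic. With three or more labels and fair probabilities of full support, it must have the form $p_u\propto Mp_f^{\gamma}$ on each group: a change of temperature, followed by selection bias and label bias. Smaller supports also allow a logarithmic limit and, for exactly three labels, a family governed by plane cubic curves. All these conditions are sufficient as well. Outside the list, even measures designed with full knowledge of the bias fail. Inside it, for full support and under two natural identification conditions, one post-processing method recovers every unbiased decision without knowing the bias.
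\end{abstract}

\section{Introduction}
Labels that record past decisions about people also record the prejudice behind those decisions. The usual remedy is to pick a group fairness measure, such as demographic parity or equalized odds, and to keep the best performing model among those that do well on it. The hope is to obtain the model that unbiased labels would have produced.

Favier and Calders~\cite{source} pointed out that this hope is an assumption about the bias. They formalized five versions of it and related each to monotonicity of the bias within sensitive groups. They ended with an alternative: either bias is simple and many fair models are unnecessary, or it is complex and different models are needed.

Their five assumptions all lead to group-wise thresholds. A practitioner can do more than thresholding. She can use off-diagonal error rates, unusual costs, nonlinear measures, or a measure that nobody has proposed yet. When thresholds fail, she may therefore blame the choice of measure and look for a better one.

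In this work we determine when that search can succeed. We allow \emph{every} procedure that judges a model through its group-wise confusion matrices on the biased labels, even one tailored to the bias at hand. Suppose that there are at least three labels and that the fair probabilities have full support and no ties. Theorem~\ref{thm:main} shows that such procedures can recover all unbiased decisions if and only if, on each group,
\[
p_u(y_i\vert x)\ \propto\ \sum_j M_{ij}\,p_f(y_j\vert x)^{\gamma}
\]
for an invertible nonnegative matrix $M$ and an exponent $\gamma\neq0$. If they must also recover one simple cost-sensitive decision, then $\gamma=1$. What remains is label bias and selection bias, two models that the literature adopted because they are tractable. In this sense they are the only biases that group fairness can undo. The theorem also gives the full list for smaller convex supports, where three labels turn out to be exceptional.

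We then prove both sides of the alternative. Theorems~\ref{thm:total} and~\ref{thm:generic} show how severe the failure is outside the list, and Theorem~\ref{thm:robust} shows that approximate recovery forces the bias to be close to the list. Theorem~\ref{thm:post} gives a single method that works inside it.

Think of a committee that falls back on a default verdict for one group, and does so more often when the case is ambiguous. With two possible verdicts, a threshold repairs the damage. With three, we will see that no fairness measure repairs it in full.

\section{Related Work}
We use the fair world framework~\cite{wick,howtobefair} in the formulation of~\cite{source}, which is the closest earlier work. Group-wise thresholds are optimal for common binary fairness problems~\cite{corbett,menon}, and optimal fair multi-class classifiers are described in~\cite{xian,zhang}. These results concern optimality on the observed distribution. So does the proof in~\cite{cherry} that optimizing a fairness measure can force cherry-picking.

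Blum and Stangl~\cite{blum} showed that equal opportunity can recover the optimal binary classifier under label and under-representation bias. Sharma and Deshpande~\cite{sharma} extended this result, after observing that the usual bias models act on scores by linear fractional maps. Maity et al.~\cite{maity} give necessary and sufficient conditions for recovery under subpopulation shift. These works fix a model of bias and a type of constraint. We fix neither, and Corollary~\ref{cor:linear} is a multi-class converse to the observation of~\cite{sharma}.

The diagonal case $p_u(y_i\vert x)\propto c_i\,p_f(y_i\vert x)^\gamma$ is well known. Chambers et al.~\cite{chambers} derive it from Pexider's equation for continuous distortions that commute with conditioning. Mattei and Loureiro~\cite{mattei} characterize temperature scaling among linear calibrators. In our problem the separating hyperplanes are unknown, and the bias is not assumed to be continuous, or even to be a function of the fair probabilities.

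Our three-label case meets web geometry. Graf and Sauer~\cite{graf} proved that hexagonal webs of straight lines come from cubic curves; see also~\cite{blaschke,pereira}. Lemma~\ref{lem:cubic} is a version of their theorem, and we claim no novelty for it. We prove it in the form we need, by the classical grid argument also used in~\cite{greentao}. Theorem~\ref{thm:post} borrows the idea of anchor points from the label noise literature~\cite{patrini}.

\section{Notation and Problem Setting}
A probability space $(X,\mu)$ of individuals is partitioned into finitely many \emph{sensitive groups} of positive measure. The labels are $y_1,\dots,y_n$, and $\Delta^n$ is the set of probability vectors in $\RR^n$. Two measurable maps $p_f,p_u\colon X\to\Delta^n$ give the fair and the observed, unfair label probabilities. We assume that all entries of $p_f$ are positive. The symbol $\propto$ means equality up to a positive factor, and powers of vectors are taken entrywise.

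A \emph{decision} is a measurable map $d\colon X\to\Delta^n$, considered up to null sets. We write $d\leq_f d'$ if $\int d_i\,p_f(y_i\vert x)\,d\mu\leq\int d'_i\,p_f(y_i\vert x)\,d\mu$ for all $i$, and define $\leq_u$ likewise. Following~\cite{source}, a decision is \emph{unbiased} if it is maximal for $\leq_f$ and is a function of $p_f$.

Let $V=\RR^n/\RR(1,\dots,1)$. For $z\in V$ put $z_{ij}=z_i-z_j$ and $\|z\|=\max_{i,j}|z_{ij}|$, and let $B(z,r)$ be the open ball for this norm. The \emph{fair score} of $x$ is $Z(x)=\log p_f(x)\in V$. Thus $Z_{ij}(x)$ is the fair log-odds of $y_i$ against $y_j$.

\begin{definition}[Regular Group]
A group $A$ is \emph{regular} if
\begin{itemize}
\item it has no ties: $\mu\{x\in A\colon Z_{ij}(x)=t\}=0$ for all $i\neq j$ and all $t$;
\item there is an open convex set $\Omega\subseteq V$ such that $Z\in\Omega$ almost everywhere on $A$, and $\mu(A\cap Z^{-1}(O))>0$ for each nonempty open $O\subseteq\Omega$.
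\end{itemize}
It is \emph{full} if moreover $\Omega=V$.
\end{definition}
Dirichlet and logistic-normal fair probabilities give full groups. Except in Theorem~\ref{thm:total}, all groups are assumed to be regular. We write $I_{ij}$ for the open interval $\{z_{ij}\colon z\in\Omega\}$.

For $w\in\Delta^n$, let $d^w$ assign to $x$ the label that maximizes $w_i\,p_f(y_i\vert x)$. As there are no ties, $d^w$ is the unique maximizer of
\[
J_w(d)=\int\sum_i w_i\,d_i(x)\,p_f(y_i\vert x)\,d\mu .
\]
Weller's theorem~\cite{weller} takes the following form.

\begin{lemma}\label{lem:weller}
The unbiased decisions are exactly the decisions $d^w$ with $w\in\Delta^n$.
\end{lemma}
\begin{proof}
The vectors $(\int d_i\,p_f(y_i\vert x)\,d\mu)_i$ form a convex set. If $d$ is maximal, a hyperplane separates this set from the open orthant above the vector of $d$. So $d$ maximizes some $J_w$. Conversely, $d'\geq_f d^w$ implies $J_w(d')\geq J_w(d^w)$, and hence $d'=d^w$.
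\qed\end{proof}

In particular, the unbiased decisions depend on $\mu$ only through its null sets. If the bias also reweights individuals, as selection bias does, we may take $\mu$ to be their observed distribution.

\begin{example}\label{ex:doubt}
The committee of the introduction records the default label $y_1$ with probability $\lambda=c\,(1-\sum_i p_f(y_i\vert x)^2)$, where $0<c\leq1$, and otherwise records a fair label. With $e_1,\dots,e_n$ the standard basis,
\[
p_u=(1-\lambda)\,p_f+\lambda\,e_1 .
\]
For $n=2$ the probability $p$ of $y_1$ becomes $p+2cp(1-p)^2$. The derivative is at least $1-2c/3>0$, so thresholds undo this bias.
\end{example}

\section{The Pipeline Assumption}
The \emph{confusion matrix} $C_A(d)$ of a decision on a set $A$ has the columns $\int_A d_i\,p_u\,d\mu$, for $i\in[n]$. We write $d\sim d'$ if $C_A(d)=C_A(d')$ for every group $A$. Accuracy, expected cost, $F$-scores, demographic parity, equalized odds and predictive parity all take the same value on equivalent decisions. However such measures are constrained, combined or optimized, the set of solutions has the following property.

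\begin{definition}[Pipeline]
A \emph{pipeline} is a nonempty set of decisions that is closed under $\sim$. It is \emph{sound} if all its members are unbiased.
\end{definition}

\begin{definition}[Numbers Don't Lie]
Every unbiased decision belongs to some sound pipeline.
\end{definition}

The assumption says that, whatever importance $w$ we give to the labels, \emph{some} measures lead to $d^w$ and to no biased decision. These measures may depend on $w$, on the data, and on the fair world itself.

Call $d$ \emph{certifiable} if $d'\sim d$ implies $d'=d$. The Affirmative Action assumption of~\cite{source} says that every unbiased decision is maximal for $\leq_u$ on each group.

\begin{lemma}\label{lem:cert}
Numbers Don't Lie holds if and only if every unbiased decision is certifiable. If $p_u$ is positive and has no ties, it is implied by Affirmative Action.
\end{lemma}
\begin{proof}
If $d$ is unbiased and certifiable, then $\{d\}$ is a sound pipeline. If $d'\sim d$ and $d'\neq d$, then $(d+d')/2$ belongs to every pipeline that contains $d$. It is not deterministic, so it is not unbiased by Lemma~\ref{lem:weller}.

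For the second claim, apply the proof of Lemma~\ref{lem:weller} to $p_u$ on a group $A$. A decision maximal for $\leq_u$ is then the unique maximizer of a weighted trace of $C_A$.
\qed\end{proof}

\section{Consequences of the Pipeline Assumption}
\subsection{Preliminary Results}
For a set $S$ of positive measure, let $\mathcal K(S)$ be the set of averages $\int h\,p_u\,d\mu/\int h\,d\mu$, where $h\geq0$ is bounded, vanishes outside $S$ and has positive integral. This set is convex. A linear form is nonnegative on it if and only if it is nonnegative at $p_u(x)$ for almost all $x\in S$.

\begin{lemma}\label{lem:swap}
Let $S,S'$ be subsets of positive measure of one group. If a certifiable decision assigns $y_i$ to $S$ and $y_j$ to $S'$, with $i\neq j$, then $\mathcal K(S)\cap\mathcal K(S')=\emptyset$.
\end{lemma}
\begin{proof}
Otherwise there are nonzero weights $h$ on $S$ and $h'$ on $S'$ with $\int hp_u\,d\mu=\int h'p_u\,d\mu$. After a common rescaling, $h,h'\leq1$. Move probability $h$ from $y_i$ to $y_j$ on $S$, and probability $h'$ from $y_j$ to $y_i$ on $S'$. The confusion matrix does not change.
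\qed\end{proof}

From now on $\Omega\subseteq V$ is nonempty, open and convex.

\begin{definition}
A \emph{separated system} on $\Omega$ assigns to each nonempty open $O\subseteq\Omega$ a nonempty convex set $K(O)\subseteq\Delta^n$, increasing with $O$, such that
\[
\sup_{O'}z_{ij}<\inf_O z_{ij}\ \text{ for some }i\neq j\quad\Longrightarrow\quad K(O)\cap K(O')=\emptyset .
\]
A continuous map $\beta\colon\Omega\to\Delta^n$ is \emph{flat} if for all $i\neq j$ and $t\in I_{ij}$ there is a linear form $\ell_{ij}^t$ on $\RR^n$, of unit norm, with
\begin{equation}\label{eq:flat}
\sign\ell_{ij}^t(\beta(z))=\sign(z_{ij}-t)\qquad\text{for all }z\in\Omega .
\end{equation}
We abbreviate $L_{ij}^z=\ell_{ij}^{z_{ij}}$.
\end{definition}

Flat maps are injective. The next lemma shows that separation alone forces the bias to be a continuous function of the fair score. We regard pairs $ij$ as edges of the complete graph on $[n]$. For a spanning tree $T$, the functions $z_e$ with $e\in T$ are linear coordinates on $V$.

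\begin{lemma}\label{lem:reg}
Let $n\geq3$ and let $K$ be a separated system. There is a flat map $\beta$ such that
\[
K_z:=\bigcap_{r>0}\overline{K(B(z,r)\cap\Omega)}=\{\beta(z)\}\qquad\text{for all }z\in\Omega .
\]
Its forms $\ell_{ij}^t$ are unique and continuous in $t$. Moreover, for every $z$:
\begin{enumerate}
\item[(a)] for each spanning tree $T$, the forms $L_e^z$ with $e\in T$ are linearly independent;
\item[(b)] for distinct $i,j,k$, the forms $L_{ij}^z,L_{jk}^z,L_{ki}^z$ are linearly dependent.
\end{enumerate}
\end{lemma}
\begin{proof}
Interiors are taken in the affine hull $H$ of $\Delta^n$, which has dimension $n-1$. All balls are small enough to lie in $\Omega$.

\smallskip\noindent\emph{Step 1: every $K(O)$ has interior.}
Take $B(z_0,2\rho)\subseteq O$ and let $\Sigma$ be the $(n-2)$-dimensional sphere $\|z-z_0\|=\rho$. Cover $\Sigma$ by finitely many balls $B_a$ of radius $\rho/4$ centered on it. Choose points $k_a\in K(B_a)$ and a subordinate partition of unity $\chi_a$. The map $g=\sum_a\chi_ak_a$ is continuous on $\Sigma$, and $g(z)\in K(B(z,\rho/2))$. At antipodal points some $z_{ij}$ differs by $2\rho$, so by separation $g$ takes different values there. By the Borsuk--Ulam theorem, $g(\Sigma)$ lies in no affine space of dimension $n-2$. Hence the convex set $K(O)$ has interior.

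\smallskip\noindent\emph{Step 2: separators.}
Call a unit form a \emph{separator} at $(ij,t)$ if it is nonnegative on $K(O)$ whenever $\inf_Oz_{ij}>t$, and nonpositive whenever $\sup_Oz_{ij}<t$. The unions of these two families of sets are convex and disjoint, so a separator exists for each $t\in I_{ij}$. Its sign is strict on the interiors of these sets. A limit of separators at $(ij,t_m)$, with $t_m\to t$, is a separator at $(ij,t)$. For now, choose separators $\ell_{ij}^t=-\ell_{ji}^{-t}$ arbitrarily.

\smallskip\noindent\emph{Step 3: trees.}
Fix $z$, a radius $r$ and a spanning tree $T$. In the coordinates given by $T$, each open orthant at $z$ contains a closed ball inside $B(z,r)$. By Steps 1 and 2, the affine map $(L_e^z)_{e\in T}\colon H\to\RR^{n-1}$ sends $K(B(z,r))$ to a convex set that meets every open orthant. Such a set has $0$ in its interior. So the map is bijective, which proves (a). Its unique zero lies in the interior of $K(B(z,r))$ for every $r$, and in particular in $K_z$.

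Suppose that $K_z$ is a single point, and call it $\beta(z)$. Then \eqref{eq:flat} holds at $z$ for \emph{every} separator. For $t\neq z_{ij}$, this is because $\beta(z)$ is interior to all $K(B(z,r))$. For $t=z_{ij}$, the separator takes both signs on these sets, whose diameters tend to zero.

\smallskip\noindent\emph{Step 4: most $K_z$ are points.}
Call $t$ \emph{good} for $ij$ if $\ell_{ij}^t$ is a limit of forms $\ell_{ij}^{t_m}$ both along a sequence strictly decreasing to $t$ and along one strictly increasing to $t$. By a classical argument of W.\,H.~Young, all but countably many $t$ are good. Indeed, if there is no such decreasing sequence, there are a rational ball $N$ and a rational $q>t$ such that $t$ is the largest $s<q$ with $\ell_{ij}^s\in N$. The pair $(N,q)$ determines $t$. The other side is symmetric.

On $K_z$, the form $\ell_{ij}^s$ is nonpositive for $s>z_{ij}$ and nonnegative for $s<z_{ij}$. So $L_{ij}^z$ vanishes on $K_z$ when $z_{ij}$ is good. By Step 3, $K_z$ is a point as soon as $z_e$ is good for all edges $e$ of some spanning tree.

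\smallskip\noindent\emph{Step 5: all $K_z$ are points.}
Fix $ij$ and any $t\in I_{ij}$. Since $n\geq3$, some spanning tree avoids the edge $ij$. None of its coordinates is constant on the slice $\Omega\cap\{z_{ij}=t\}$. So the set $G$ of points $z$ of the slice for which $K_z$ is a point is dense in the slice.

Take $z\in G$ and a spanning tree that contains $ij$. On its other $n-2$ edges, the differences $z'_e-z_e$ with $z'\in G$ realize all sign patterns. By \eqref{eq:flat}, so do the values $L_e^z(\beta(z'))$. Hence $\beta(G)$ has affine dimension at least $n-2$. Every separator at $(ij,t)$ vanishes on $\beta(G)$, and so does every form satisfying \eqref{eq:flat}. This determines the unit form up to sign, and the inequalities determine the sign.

Limits of separators are separators, so uniqueness makes $t\mapsto\ell_{ij}^t$ continuous. Thus every $t$ is good, every $K_z$ is a point, and \eqref{eq:flat} holds everywhere. The map $\beta$ is continuous because $\beta(B(z,r))\subseteq K(B(z,r))$.

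Finally, take a spanning tree that contains $ij$ and $jk$. The points $z'$ with $z'_{ij}=z_{ij}$ and $z'_{jk}=z_{jk}$ realize all sign patterns on the other $n-3$ edges. Their images span a linear space of dimension at least $n-2$, on which the three forms in (b) vanish. This proves (b).
\qed\end{proof}

Every flat map $\beta$ arises in this way, from $K(O)=\conv\beta(O)$, and so has all these properties. If the system comes from a set $S$ of individuals, as $K(O)=\mathcal K(S\cap Z^{-1}(O))$, then
\begin{equation}\label{eq:ae}
p_u=\beta(Z)\qquad\text{almost everywhere on }S\cap Z^{-1}(\Omega).
\end{equation}
Indeed, almost every such $x$ has $p_u(x)\in\overline{K(O)}$ for all rational balls $O\subseteq\Omega$ that contain $Z(x)$.

It remains to classify flat maps. Given distinct $i,j,k$ and $z\in\Omega$, we take a small $\rho>0$ and define three \emph{local arcs} for $|s|\leq\rho$:
\begin{equation}\label{eq:arcs}
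a(s)=\ell_{ij}^{z_{ij}+s},\qquad b(s)=\ell_{jk}^{z_{jk}+s},\qquad c(s)=\ell_{ki}^{z_{ki}+s}.
\end{equation}
If $s+t+r=0$, then by (a) and (b) each of $a(s),b(t),c(r)$ lies in the span of the other two. Let $E_{ij}=E_{ji}$ be the span of all the forms $\ell_{ij}^t$, and let $E_{ijk}=E_{ij}+E_{jk}+E_{ki}$. By \eqref{eq:flat}, $\dim E_{ij}\geq2$.

\begin{lemma}\label{lem:pencil}
Let $\beta$ be flat and $n\geq3$. Then $\dim E_{ijk}=3$ for distinct $i,j,k$. If $n\geq4$ or $\Omega=V$, then $\dim E_{ij}=2$ for all $i\neq j$.
\end{lemma}
\begin{proof}
For $0<h\leq\rho$ let $\Pi_h=\spn(a(0),b(0),a(h))$. It contains $c(0)$. Its dimension is $3$, since $a(0),b(0)$ are independent and vanish at $\beta(z)$, while $a(h)$ does not.

By the permutations of the triple $(s,-s,0)$, if $\Pi_h$ contains one of $a(s),b(s),c(s)$, it contains all of $a(\pm s),b(\pm s),c(\pm s)$. By the triples $(s,h,-s-h)$ and induction, it contains these forms for all multiples $s$ of $h$ in $[-\rho,\rho]$. Hence $\Pi_{h/2}=\Pi_h$, and by continuity $\Pi_\rho$ contains the three local arcs. So the arcs span the same three-dimensional space however short they are. This space is locally constant in $z$, hence constant on $\Omega$, and it equals $E_{ijk}$.

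Let $n\geq4$ and let $m$ be a fourth index. The space $E_{ijk}+E_{ijm}$ contains the independent forms $L_{ij}^z,L_{ik}^z,L_{im}^z$, which vanish at $\beta(z)$, and also a form that does not. Its dimension is at least $4$. So $E_{ij}\subseteq E_{ijk}\cap E_{ijm}$ has dimension at most $2$.

Now let $n=3$ and $\Omega=V$. Let $Q\subseteq\Delta^3$ be the closed convex hull of $\beta(V)$. It has interior. Fix $z$, and let $F$ be the part of $Q$ that lies on the three lines $\{L_{ij}^z=0\}$. Any $z'\neq z$ lies on a side of a hexagon $\{\|\cdot-z\|=R\}$. Along that side one log-odds is constant, and at each endpoint another log-odds has the same value as at $z$. So $\beta$ maps the side continuously and injectively into a line, and maps its endpoints into $F$. Hence $\beta(z')\in\conv F$, and $Q=\conv F$.

For every $z$, the three lines therefore cover the extreme points of $Q$, so $Q$ is a polygon. Only finitely many lines contain two of its vertices. Choosing $z$ so that its three lines avoid these, we see that $Q$ is a triangle. No line $\{\ell_{ij}^t=0\}$ is a side of $Q$, because $\ell_{ij}^t$ takes both signs on $Q$. Since the three lines of any $z$ cover the three vertices, each line contains exactly one vertex. By continuity in $t$, this vertex depends only on $ij$. All of $E_{ij}$ vanishes there, so $\dim E_{ij}=2$.
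\qed\end{proof}

\begin{definition}[Tempered Bias]
Put
\[
b_\gamma(z)=(1,e^{\gamma z_{21}},\dots,e^{\gamma z_{n1}})\ \text{ for }\gamma\neq0,\qquad b_0(z)=(1,z_{21},\dots,z_{n1}).
\]
A map $\beta\colon\Omega\to\Delta^n$ is \emph{tempered} if $\beta(z)\propto Mb_\gamma(z)$ for some $\gamma\in\RR$ and some invertible real matrix $M$.
\end{definition}

For $\gamma\neq0$ we have $b_\gamma(Z)\propto p_f^\gamma$. We will use Pexider's theorem~\cite{aczel}: if continuous functions satisfy $f(s)+g(t)=h(s+t)$ on an open convex subset of the plane, then on the corresponding intervals they are affine with a common slope.

\begin{lemma}\label{lem:temp}
Let $n\geq3$. A flat map with $\dim E_{ij}=2$ for all $i\neq j$ is tempered.
\end{lemma}
\begin{proof}
The forms of $E_{ij}$ that vanish at $\beta(z)$ are the multiples of $L_{ij}^z$. By (a), it follows that $E_{ij}\neq E_{ik}$, and that a nonzero form in $E_{ij}\cap E_{ik}$ vanishes nowhere on $\beta(\Omega)$. This intersection is a line, because $\dim E_{ijk}=3$.

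The line depends only on $i$. Otherwise two different lines $E_{ij}\cap E_{ik}$ and $E_{ij}\cap E_{im}$ would span $E_{ij}$. The three-dimensional space $E_{ikm}$ would then contain $L_{ij}^z,L_{ik}^z,L_{im}^z$ and a form that does not vanish at $\beta(z)$, contradicting (a). So for each $i$ there is a form $v_i\in\bigcap_{j\neq i}E_{ij}$ that is positive on $\beta(\Omega)$. Also by (a), the spaces $E_{1j}$ together span all linear forms.

\smallskip\noindent\emph{Case 1: no two $v_i$ are proportional.}
Then $E_{ij}=\spn(v_i,v_j)$ and the $v_i$ form a basis. The equation $L_{ij}^z(\beta(z))=0$ shows that
\[
\log v_i(\beta(z))-\log v_j(\beta(z))=\phi_{ij}(z_{ij})
\]
for a continuous function $\phi_{ij}$. Since $\phi_{ij}(z_{ij})+\phi_{jk}(z_{jk})=\phi_{ik}(z_{ik})$, all the $\phi_{ij}$ are affine with one slope $\gamma$. It is nonzero because $\beta$ is injective. So $(v_i(\beta(z)))_i\propto(c_ie^{\gamma z_{i1}})_i$ with $c_i>0$, and $\beta$ is tempered.

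\smallskip\noindent\emph{Case 2: $v_i$ and $v_j$ are proportional for some $i\neq j$.}
Then $v_i\in E_{ik}\cap E_{jk}=\RR v_k$ for all other $k$, so one form $v$ lies in every $E_{jk}$. Choose $m_j\in E_{1j}\setminus\RR v$ for $j\geq2$. Then $v,m_2,\dots,m_n$ is a basis.

A form $m\in E_{jk}$ is a combination of $v$ and $L_{jk}^z$. So the ratio $m(\beta(z))/v(\beta(z))$ is a continuous function of $z_{jk}$ alone. Denote the ratio for $m_j$ by $\phi_j(z_{j1})$. For distinct $j,k\geq2$, the plane $E_{jk}\subseteq\spn(v,m_j,m_k)$ contains $v$ and differs from $E_{1j}$ and $E_{1k}$. It therefore contains a form $\lambda m_j+\lambda'm_k$ with $\lambda\lambda'\neq0$. Thus $\lambda\phi_j(z_{j1})+\lambda'\phi_k(z_{k1})$ is a function of $z_{j1}-z_{k1}$. By Pexider's theorem every $\phi_j$ is affine, and by injectivity its slope is nonzero. So $\beta$ is tempered with $\gamma=0$.
\qed\end{proof}

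For three labels there are further solutions. Regard nonzero linear forms on $\RR^3$ as points of a projective plane. The forms that vanish at $q\in\Delta^3$ make up a line $q^\perp$. Let $P$ be a nonzero real homogeneous cubic, and let $\Gamma$ be the set of smooth real points of $\{P=0\}$. The identity $\xi\times d\xi=\eta_P\nabla P(\xi)$ defines an analytic, nowhere vanishing one-form $\eta_P$ on $\Gamma$. In the chart $(x,y,1)$ it is the usual form $dx/P_y$.

\begin{definition}[Cubic Bias]
A map $\beta\colon\Omega\to\Delta^3$ is \emph{cubic} if there are a cubic $P$ and injective analytic arcs $c_{ij}\colon I_{ij}\to\Gamma$, for $ij\in\{12,23,31\}$, such that
\begin{itemize}
\item the arcs are disjoint, and $\eta_P=dt$ along each of them;
\item for all $z$, the line $\beta(z)^\perp$ meets $\{P=0\}$ exactly in the three points $c_{ij}(z_{ij})$.
\end{itemize}
\end{definition}

We need two classical facts. \emph{Chasles' theorem} (see~\cite{greentao}): if two triples of lines intersect in exactly nine distinct points, every cubic through eight of them passes through the ninth. \emph{Abel's theorem} (see~\cite{pereira}): if a line meets $\{P=0\}$ in exactly three distinct real points, then the sum of local primitives of $\eta_P$, evaluated at the intersection points, is the same for all nearby lines.

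\begin{lemma}[after Graf and Sauer]\label{lem:cubic}
For $n=3$, a map is flat if and only if it is cubic. The forms of a flat map are analytic in $t$.
\end{lemma}
\begin{proof}
Let $\beta$ be flat, and let $c_{ij}(t)$ be the projective point of $\ell_{ij}^t$. By \eqref{eq:flat}, these three arcs are injective and disjoint, and each line $\beta(z)^\perp$ meets each of them exactly once.

Fix $z$ and an integer $N\geq2$. In the notation of \eqref{eq:arcs}, put $a_m=a(m\rho/N)$ for $|m|\leq N$, and define $b_m,c_m$ likewise. A \emph{center} is an integer triple $(p,q,r)$ with sum zero and entries of absolute value less than $N$. Each permutation $\sigma$ of $(-1,0,1)$ gives a line through $a_{p+\sigma_1},b_{q+\sigma_2},c_{r+\sigma_3}$. The three even lines meet the three odd lines exactly in the nine points involved, so Chasles' theorem applies to these points.

Some nonzero cubic passes through the nine points $a_{-1}$, $a_0$, $a_1$, $a_2$, $b_{-1}$, $b_0$, $b_1$, $c_{-1}$, $c_0$. The centers
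\[
(0,0,0),\ (1,-1,0),\ (1,0,-1),\ (0,1,-1),\ (0,-1,1),\ (-1,1,0)
\]
show in turn that it passes through $c_1,b_{-2},c_{-2},b_2,c_2,a_{-2}$. For $2\leq m<N$, the centers $\pm(m,-\lfloor m/2\rfloor,-\lceil m/2\rceil)$ and their cyclic shifts extend this from indices of size at most $m$ to indices of size $m+1$. Normalize these cubics and let $N\to\infty$ along a subsequence. We obtain a nonzero cubic $P$ through the local arcs.

No nonzero conic contains the local arcs, since it would contain three points of every nearby line $\beta(z')^\perp$, and so infinitely many lines. Hence no nonzero cubic through the local arcs contains the line $\beta(z)^\perp$. Its three intersections with that line are therefore simple, and are smooth points. The cubic is also unique up to scale: otherwise a combination of two such cubics would vanish at a fourth point of the line. By connectedness, one $P$ serves for all $z$.

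Let $\phi_{ij}(t)$ be the integral of $\eta_P$ along $c_{ij}$ from a base point to $t$. It is continuous and strictly monotonic. By Abel's theorem, $\phi_{12}(z_{12})+\phi_{23}(z_{23})+\phi_{31}(z_{31})$ is constant. By Pexider's theorem the $\phi_{ij}$ are affine with a common nonzero slope, which becomes $1$ after rescaling $P$. Each arc is then locally the inverse of a primitive of $\eta_P$, so it is analytic. Thus $\beta$ is cubic.

Conversely, let $\beta$ be cubic. It is continuous, since $\beta(z)^\perp$ joins two distinct points that move continuously. Lift each arc to analytic unit forms $\ell_{ij}^t$. Then $\ell_{ij}^t(\beta(z))$ vanishes exactly when $t=z_{ij}$. It changes sign there, because the line meets the cubic transversally. The sets of pairs $(t,z)$ with $t<z_{ij}$ and with $t>z_{ij}$ are convex, so \eqref{eq:flat} holds for one of the two signs of the lift.
\qed\end{proof}

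\begin{example}
Put $s=e^{z_{12}}$ and $t=e^{z_{23}}$. On a bounded $\Omega$, choose an invertible $M$ that makes $M(1,\,s-t,\,st)$ positive, and normalize this vector to get $\beta(z)$. For $a>0$, the expressions $(s-a)(t+a)$, $(t-a)(s+a)$ and $st-a$ are linear in $(1,s-t,st)$, so $\beta$ is flat. It is not tempered, since $\dim E_{12}=3$. By Abel's theorem, elliptic curves give further examples on small sets $\Omega$.
\end{example}

\subsection{The Main Consequence}
\begin{theorem}\label{thm:main}
Numbers Don't Lie holds if and only if, on each group, $p_u=\beta(Z)$ almost everywhere for a map $\beta\colon\Omega\to\Delta^n$, depending on the group, that is
\begin{enumerate}
\item strictly monotonic, if $n=2$;
\item cubic, if $n=3$;
\item tempered, if $n\geq4$.
\end{enumerate}
On a full group and for every $n\geq3$, this condition is equivalent to
\begin{equation}\label{eq:main}
p_u\propto Mp_f^{\gamma},\qquad\gamma\neq0,\quad M\text{ invertible with nonnegative entries.}
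\end{equation}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:weller} and~\ref{lem:cert}, the assumption says that every $d^w$ is determined on each group $A$ by its matrix $C_A$. Fix $A$. If $w$ is supported on $\{i,j\}$ and $w_j/w_i=e^t$, then $d^w$ assigns $y_i$ where $Z_{ij}>t$ and $y_j$ where $Z_{ij}<t$.

\smallskip\noindent$(\Rightarrow,\ n\geq3)$
By Lemma~\ref{lem:swap}, $K(O)=\mathcal K(A\cap Z^{-1}(O))$ is a separated system. By Lemma~\ref{lem:reg} and \eqref{eq:ae}, $p_u=\beta(Z)$ with $\beta$ flat. For $n=3$ it is cubic by Lemma~\ref{lem:cubic}. If $n\geq4$ or $\Omega=V$, it is tempered by Lemmas~\ref{lem:pencil} and~\ref{lem:temp}.

Suppose that $\Omega=V$. If $\gamma=0$, the nonnegativity of $Mb_0(z)$ for all $z$ would force the last $n-1$ columns of $M$ to vanish. So $\gamma\neq0$. The vectors $b_\gamma(z)$ then cover all directions of the open positive orthant, so $M$ is nonnegative. This gives \eqref{eq:main}.

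\smallskip\noindent$(\Leftarrow,\ \text{tempered})$
Let $C_A(d')=C_A(d^w)$. The column sums are the masses given to the labels, so on $A$ the decision $d'$ uses only labels with $w_i>0$. Put $q=M^{-1}p_u\propto b_\gamma(Z)$. Among those labels, $d^w$ picks the almost surely unique maximizer of the score
\[
\sign(\gamma)\,w_i^\gamma q_i\quad\text{if }\gamma\neq0,\qquad q_1\log w_i+q_i\mathbf 1_{\{i\neq1\}}\quad\text{if }\gamma=0 .
\]
These scores are linear in $p_u$, so the total score of a decision is a function of its confusion matrix. Hence $d'$ also attains the maximum, and $d'=d^w$ on $A$. This argument works for every $n$, and so covers \eqref{eq:main}.

\smallskip\noindent$(\Leftarrow,\ \text{cubic})$
Here $ij$ ranges over $\{12,23,31\}$. Let $\Theta$ be the convex set of triples $(t_{ij})\in\prod I_{ij}$ with sum zero. We claim that each of them admits a relation
\begin{equation}\label{eq:pos}
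\sum\lambda_{ij}\,\ell_{ij}^{t_{ij}}=0\qquad\text{with all }\lambda_{ij}>0 .
\end{equation}
The determinant of the three forms is analytic on $\Theta$. It vanishes on the open subset that corresponds to $\Omega$, hence everywhere. No two of the forms are proportional. So the relation is unique up to scale, varies continuously, and has no zero coefficient. For a triple that comes from $\Omega$, the three forms take all six mixed sign patterns on $\beta(\Omega)$, so the coefficients have equal signs. The claim follows by connectedness.

Let $d=d^w$ and $C_A(d')=C_A(d)$. Put $m_{kl}=\int_Ad_kd'_l\,p_u\,d\mu$. Equality of the columns gives
\[
m_{12}-m_{21}=m_{23}-m_{32}=m_{31}-m_{13}=:m .
\]
If $d$ uses both $y_i$ and $y_j$ on $A$, then $t_{ij}=\log(w_j/w_i)$ lies in $I_{ij}$. The value $\ell_{ij}^{t_{ij}}(p_u(x))$ is positive where $d$ assigns $y_i$ and negative where it assigns $y_j$. So $\ell_{ij}^{t_{ij}}(m)\geq0$, with equality only if $m_{ij}=m_{ji}=0$. If $d$ uses all three labels, \eqref{eq:pos} forces equality. If it omits a label, so does $d'$, and then $m=0$. In both cases $d'=d$ on $A$.

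\smallskip\noindent$(n=2)$
Identify $Z$ with $Z_{12}$ and $p_u$ with its first entry. Under the assumption, Lemma~\ref{lem:swap} shows that the intervals $\mathcal K(A\cap\{Z<t\})$ and $\mathcal K(A\cap\{Z>t\})$ are disjoint for all $t\in\Omega$. For $t<t'$, the average of $p_u$ over $\{t<Z<t'\}$ must then lie strictly between its averages over $\{Z<t\}$ and $\{Z>t'\}$. So the two intervals appear in the same order for all $t$, say increasing.

Let $\beta(t)$ be the essential supremum of $p_u$ on $A\cap\{Z<t\}$. Almost everywhere, $\beta(t)\leq p_u\leq\beta(t')$ for all rationals $t<Z<t'$ in $\Omega$. Since $\beta$ has countably many jumps and there are no ties, $p_u=\beta(Z)$ almost everywhere. Disjointness prevents $\beta$ from being constant on an interval.

Conversely, let $\beta$ be strictly monotonic. On $A$, each $d^w$ is either constant or a threshold on $p_u$ without ties. In both cases it is the unique maximizer of a linear function of $C_A$.
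\qed\end{proof}

In \eqref{eq:main} we can write $M=ND$, with $N$ column-stochastic and $D$ positive diagonal. The matrix $D$ is a selection bias, which keeps individuals at rates that depend on their label. The matrix $N$ is a label bias, which replaces labels at random. The exponent disappears if we ask for one more decision. The \emph{majority rule} assigns $y_1$ when $p_f(y_1\vert x)>1/2$, and $y_2$ otherwise. It is optimal in the fair world when all that matters is to tell $y_1$ from the other labels.

\begin{corollary}\label{cor:linear}
Let $n\geq3$ and let all groups be full. All unbiased decisions and the majority rule can be certifiable only if $p_u\propto Mp_f$ on each group, with $M$ invertible and nonnegative. Under such a bias, every decision that uniquely minimizes the fair expected cost for some cost matrix is certifiable.
\end{corollary}
\begin{proof}
We have \eqref{eq:main}. By Lemma~\ref{lem:swap}, a nonzero linear form weakly separates the values of $p_u$ on the two sides of the majority rule. By continuity and full support, it vanishes on the image of the boundary. So for some $c\neq0$,
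\[
c_1(p_2+\dots+p_n)^\gamma+c_2p_2^\gamma+\dots+c_np_n^\gamma=0\qquad\text{for all }p_2,\dots,p_n>0 .
\]
Necessarily $c_1\neq0$. Differentiating in $p_2$ and $p_3$ gives $\gamma(\gamma-1)=0$, so $\gamma=1$.

Conversely, $M^{-1}p_u\propto p_f$. So a unique minimizer of fair cost picks, almost everywhere, the unique minimizer among scores that are linear in $p_u$. It is certifiable as in the tempered case above.
\qed\end{proof}

\begin{example}\label{ex:again}
For $n\geq3$, the bias of Example~\ref{ex:doubt} does not have the form \eqref{eq:main}, however small $c$ is. It satisfies $p_u\to e_i$ as $p_f\to e_i$. With $\gamma<0$ there is no such limit: $p_u$ can approach any column $k\neq i$ of $N$, by letting $p_f(y_k\vert x)$ vanish fastest. With $\gamma>0$, these limits make $M$ diagonal. But then $p_u(y_1\vert x)$ would tend to $0$ as $p_f\to(e_2+e_3)/2$, whereas it tends to $c/2$.
\end{example}

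\subsection{When the Assumption Fails}
Outside the family \eqref{eq:main}, the measures can confuse the right decision with one that is wrong about everybody.

\begin{theorem}\label{thm:total}
Let $n\geq3$, and let $\beta\colon V\to\Delta^n$ be any map that is not of the form \eqref{eq:main}. There is a weighted population of at most $n+1$ individuals, with $p_u=\beta(Z)$, on which an unbiased decision that uses two labels has the same confusion matrix as the decision that exchanges the two labels for every individual.
\end{theorem}
\begin{proof}
If $K(O)=\conv\beta(O)$ were a separated system, $\beta$ would be flat by Lemma~\ref{lem:reg}, since $\beta(z)\in K_z$. It would then have the form \eqref{eq:main}, as in the proof of Theorem~\ref{thm:main}. So there are $O,O'$ and $t$ with $\sup_{O'}z_{ij}<t<\inf_Oz_{ij}$ and $0\in\conv(\beta(O)\cup-\beta(O'))$. By Carath\'eodory's theorem in $\RR^n$, at most $n+1$ points suffice for this convex combination. Take them as the population, with their coefficients as $\mu$. The threshold of $Z_{ij}$ at $t$ uniquely maximizes some $J_w$, so it is unbiased. Columns $i$ and $j$ of its confusion matrix are equal.
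\qed\end{proof}

One might hope that on a fixed population only a few weights $w$ are affected. One might also hope to escape by auditing more subgroups, such as intersections of attributes or bins of the observed score. For analytic biases, like that of Example~\ref{ex:doubt}, and at least four labels, neither hope is justified.

\begin{theorem}\label{thm:generic}
Let $n\geq4$. On a full group $A$, let $p_u=\beta(Z)$ with $\beta$ real analytic and not of the form \eqref{eq:main}. Fix finitely many measurable subgroups, which may overlap. The set of $w$ for which $d^w$ is determined by its confusion matrices on all groups and subgroups is nowhere dense in $\Delta^n$.
\end{theorem}
\begin{proof}
Parametrize the positive weights as $w\propto e^{-a}$ with $a\in V$, so that $d^w$ maximizes $Z_k-a_k$. Suppose that the points $a$ for which $d^w$ is determined are dense in a nonempty open set $W$. The subgroups cut $A$ into finitely many cells. The supports of $Z$ on these cells are finitely many closed sets that cover $V$. So for some cell $S$, the support contains a ball $B(z_0,5r)\subseteq W$.

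We claim that $K(O)=\mathcal K(S\cap Z^{-1}(O))$ is a separated system on $B(z_0,r)$. Let $\sup_{O'}z_{ij}<t<\inf_Oz_{ij}$. Define $a$ by giving $a-z_0$ the coordinate $0$ at $i$, the coordinate $(z_0)_{ij}-t$ at $j$, and $3r$ elsewhere. Then $a\in B(z_0,4r)$ and $a_{ij}=t$. For all parameters near $a$, the decision assigns $y_i$ on $O$ and $y_j$ on $O'$. One of these decisions is determined by its confusion matrices. The proof of Lemma~\ref{lem:swap} applies inside the cell $S$ and gives the claim.

By \eqref{eq:ae}, Lemmas~\ref{lem:pencil} and~\ref{lem:temp}, and continuity, $\beta\propto Mb_\gamma$ on $B(z_0,r)$. By analyticity, $\beta$ and $Mb_\gamma$ are parallel on all of $V$. The factor never vanishes, so it stays positive. Thus $\beta$ is tempered on $V$ and has the form \eqref{eq:main}, a contradiction.
\qed\end{proof}

The classification also survives when exact recovery is relaxed. Let $J_w^A$ be $J_w$ with the integral restricted to $A$, and put
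\[
R_A(p_u)=\sup_w\ \inf_d\ \sup_{d'\sim d}\ \big(J_w^A(d^w)-J_w^A(d')\big).
\]
This is the smallest fair-world regret on $A$ that pipelines can guarantee for every $w$.

\begin{theorem}\label{thm:robust}
Let $n\geq3$. Fix $\mu$, $p_f$, a group $A$ and numbers $\Lambda,\delta>0$. There is an $\varepsilon>0$ with the following property. If the law of $p_u$ on $A$ has a density at most $\Lambda$ on $\Delta^n$, and $R_A(p_u)<\varepsilon$, then
\[
\int_A\|p_u-\beta(Z)\|_1\,d\mu<\delta
\]
for some $\beta$ in the list of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
Suppose that $U_m$ are unfair probabilities that satisfy the density bound and violate the conclusion, with $R_A(U_m)\to0$. The laws of $(Z,U_m)$ on $A$ are tight. Along a subsequence they converge weakly to a law $\pi$ of pairs $(z,q)\in\Omega\times\Delta^n$. Its first marginal is the law of $Z$, and its second has a density.

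Fix $i\neq j$ and $t\in I_{ij}$. Let $\sigma(z)=\sign(z_{ij}-t)$, which is continuous $\pi$-almost everywhere. Let $w$ be supported on $\{i,j\}$ with $w_j/w_i=e^t$. Consider the convex cone of vectors $\int h\sigma q\,d\pi$, with $h\geq0$ bounded and continuous. We show that it is not all of $\RR^n$.

Otherwise, choose $h_0,\dots,h_n$ whose vectors are $-\sum_ke_k,e_1,\dots,e_n$. Choose decisions $d^{(m)}$ such that the largest regret for $w$ in the equivalence class of $d^{(m)}$ under $U_m$ tends to zero. Let $\theta_m(x)$ be the probability that $d^{(m)}$ gives to the label chosen by $d^w$. Since there are no ties, $\theta_m\to1$ in $L^1(A)$. Therefore the $n+1$ vectors
\[
\frac1{\mu(A)}\int_A\theta_m\,h_k(Z,U_m)\,\sigma(Z)\,U_m\,d\mu
\]
converge to the chosen ones. For large $m$ they satisfy a linear relation with coefficients $\lambda_{k,m}\to1$.

Put $g_m=c\,\theta_m\sum_k\lambda_{k,m}h_k(Z,U_m)$, with a fixed $c>0$ so small that $0\leq g_m\leq\theta_m$ for large $m$. Modify $d^{(m)}$ by moving probability $g_m$ from the correct label to the other one among $y_i,y_j$. The confusion matrix is unchanged. The regret grows by
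\[
\int_Ag_m\,\big|w_i\,p_f(y_i\vert x)-w_j\,p_f(y_j\vert x)\big|\,d\mu ,
\]
which has a positive limit by weak convergence. This contradicts the choice of $d^{(m)}$.

So the cone lies in a half-space, and a nonzero form $\ell$ satisfies $\sigma(z)\ell(q)\geq0$ for $\pi$-almost all $(z,q)$. The inequality is almost surely strict, because $q$ has a density. Hence the population $(\Omega\times\Delta^n,\pi)$ yields a separated system. By \eqref{eq:ae}, $\pi$ is carried by the graph of a flat map $\beta$, which belongs to the list by Lemmas~\ref{lem:pencil}--\ref{lem:cubic}. The function $\|q-\beta(z)\|_1$ is bounded and continuous, so $\int_A\|U_m-\beta(Z)\|_1\,d\mu\to0$, a contradiction.
\qed\end{proof}

\subsection{When the Assumption Holds}
So far, pipelines were allowed to know the bias. Under two further conditions this knowledge is unnecessary. The first, also considered in~\cite{source}, is that $p_f$ has the same law on all groups. The second is that \emph{clear cases stay clear}: for some $\kappa>0$, almost everywhere and for all $i$,
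\[
p_f(y_i\vert x)>1-\kappa\quad\Longrightarrow\quad p_u(y_i\vert x)>\tfrac12+\kappa .
\]

\begin{theorem}\label{thm:post}
Let $n\geq3$, let all groups be full, and assume Numbers Don't Lie and the two conditions above. On each group $A$, the support of the law of $p_u$ is a simplex. For each $i$, exactly one of its vertices has $i$-th entry above $1/2$. Let $N_A$ have this vertex as its $i$-th column. A decision is unbiased if and only if
\begin{enumerate}
\item on each group $A$ it picks the label maximizing $v_{A,i}\,(N_A^{-1}p_u(x))_i$, for some $v_A\in\Delta^n$; and
\item it satisfies demographic parity, giving each label at the same rate in all groups.
\end{enumerate}
\end{theorem}
\begin{proof}
On $A$, write $p_u\propto NDp_f^\gamma$ as above. The support of $p_u$ is the simplex spanned by the columns of $N$. Suppose that $\gamma<0$. As in Example~\ref{ex:again}, column $k$ is a limit of $p_u$ as $p_f\to e_i$, for every $i\neq k$. It would then have two entries above $1/2$, which is impossible. So $\gamma>0$, and letting $p_f\to e_i$ gives $N_{ii}>1/2$. Hence $N_A=N$.

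The rule in item 1 therefore equals $d^{w_A}$ on $A$, with $w_{A,i}\propto(v_{A,i}D_{ii})^{1/\gamma}$, and every $w_A\in\Delta^n$ arises in this way. The groups share one law of $p_f$, so it remains to show that on a full group the label rates of $d^w$ determine $w$.

The labels with positive rate are the support of $w$. Let $w\neq w'$ have the same support. Let $S$ be the proper subset of the support on which $w'_i/w_i$ is largest. Everyone who receives a label in $S$ under $w$ still does so under $w'$. Now take $i\in S$ and $j\notin S$ in the support. Consider the individuals for whom $w_j\,p_f(y_j\vert x)$ slightly exceeds $w_i\,p_f(y_i\vert x)$, while all other labels are negligible. They have positive measure, and they move from $y_j$ to $y_i$. So the total rate of $S$ strictly increases.
\qed\end{proof}

\section{Discussion}
For two labels, Theorem~\ref{thm:main} extends the thesis of~\cite{source} to all pipelines: trusting the measures means assuming monotonic bias. For more labels the assumption is of a different kind. It has finitely many parameters per group, but it need not preserve rankings.

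To see this, let half of the labels $y_3$ be recorded as $y_1$. Take two individuals with fair probabilities $(0.1,0.2,0.7)$ and $(0.45,0.45,0.1)$. Their fair odds of $y_1$ against $y_2$ are $1/2$ and $1$, while their observed odds are $9/4$ and $10/9$. The order is reversed, and yet the bias has the form \eqref{eq:main}. So with several labels, the within-group reranking studied by Goethals et al.~\cite{goethals} can be exactly what a sound pipeline has to do.

The theorem does exclude unequal treatment of equals within a group. If members of one group with the same fair probabilities receive different observed ones, for instance because their sensitive attribute is easier to guess, then $p_u$ is not a function of $Z$ and the assumption fails.

Our results have limits. They concern population distributions and the class of all decisions. A restricted model class may break ties between equivalent decisions correctly, but that information then comes from the class and not from the measures. Regularity excludes fair scores that lie on a curve, as they do in some ordinal tasks. Finally, Theorem~\ref{thm:robust} is proved by compactness and gives no explicit value of $\varepsilon$.

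\section{Conclusions}
For regular groups, we have listed all biases under which group fairness and performance measures can recover the unbiased decisions. With at least three labels and full groups, there are two possibilities.
\begin{itemize}
\item The bias is a change of temperature followed by selection bias and label bias. Then recovery is possible. Under the conditions of Theorem~\ref{thm:post}, one post-processing of the observed probabilities, combined with demographic parity, achieves it.
\item The bias is anything else. Then some unbiased decision cannot be told apart from a biased one by any measure based on the group-wise confusion matrices.
\end{itemize}
In the second case, a new measure of this kind cannot solve the problem. Progress requires other evidence, such as unbiased labels or a model of how the bias acts on individuals.

\begin{thebibliography}{99}
\bibitem{aczel} Acz\'el, J.: Lectures on Functional Equations and Their Applications. Academic Press (1966)
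\bibitem{blaschke} Blaschke, W., Bol, G.: Geometrie der Gewebe. Springer (1938)
\bibitem{blum} Blum, A., Stangl, K.: Recovering from biased data: can fairness constraints improve accuracy? arXiv:1912.01094 (2019)
\bibitem{chambers} Chambers, C.P., Masatlioglu, Y., Raymond, C.: Coherent distorted beliefs. arXiv:2310.09879 (2023)
\bibitem{corbett} Corbett-Davies, S., Pierson, E., Feller, A., Goel, S., Huq, A.: Algorithmic decision making and the cost of fairness. In: KDD (2017)
\bibitem{cherry} Favier, M., Calders, T.: Cherry on the cake: fairness is NOT an optimization problem. arXiv:2406.16606 (2024)
\bibitem{source} Favier, M., Calders, T.: ``Patriarchy hurts men too.'' Does your model agree? A discussion on fairness assumptions. arXiv:2408.00330 (2024)
\bibitem{howtobefair} Favier, M., Calders, T., Pinxteren, S., Meyer, J.: How to be fair? A study of label and selection bias. Machine Learning 112 (2023)
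\bibitem{goethals} Goethals, S., et al.: Reranking individuals: the effect of fair classification within-groups. Preprint (2024)
\bibitem{graf} Graf, H., Sauer, R.: \"Uber dreifache Geradensysteme in der Ebene, welche Dreiecksnetze bilden. Sitzungsber. Bayer. Akad. Wiss., Math.-Naturw. Abt. (1924)
\bibitem{greentao} Green, B., Tao, T.: On sets defining few ordinary lines. Discrete Comput. Geom. 50 (2013)
\bibitem{maity} Maity, S., Mukherjee, D., Yurochkin, M., Sun, Y.: Does enforcing fairness mitigate biases caused by subpopulation shift? arXiv:2011.03173 (2020)
\bibitem{mattei} Mattei, P.-A., Loureiro, B.: The well-tempered classifier: some elementary properties of temperature scaling. arXiv:2602.14862 (2026)
\bibitem{menon} Menon, A.K., Williamson, R.C.: The cost of fairness in binary classification. In: FAT* (2018)
\bibitem{patrini} Patrini, G., Rozza, A., Menon, A.K., Nock, R., Qu, L.: Making deep neural networks robust to label noise: a loss correction approach. In: CVPR (2017)
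\bibitem{pereira} Pereira, J.V., Pirio, L.: An Invitation to Web Geometry. Springer (2015)
\bibitem{sharma} Sharma, M., Deshpande, A.: How far can fairness constraints help recover from biased data? arXiv:2312.10396 (2023)
\bibitem{weller} Weller, D.: Fair division of a measurable space. J. Math. Econ. 14 (1985)
\bibitem{wick} Wick, M., Panda, S., Tristan, J.-B.: Unlocking fairness: a trade-off revisited. In: NeurIPS (2019)
\bibitem{xian} Xian, R., Zhao, H.: A unified post-processing framework for group fairness in classification. arXiv:2405.04025 (2024)
\bibitem{zhang} Zhang, L., Li, Y., Feng, X., Zhang, J., Yu, F., Chen, C.: Demystifying the optimal fair classifier in multi-class classification. arXiv:2606.00656 (2026)
\end{thebibliography}
\end{document}
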